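# Optimal smoothness of a family of generalized merit functions for symmetric cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Huang and Chen proved that their squared NCP-function $\psi_{\theta p}$, $\theta\in(0,1]$, has a Lipschitz continuous gradient on $\mathbb R^2$ when $p\ge2$. We study this property on arbitrary symmetric cones. Reading the formula for $\psi_{\theta p}$ in a Euclidean Jordan algebra gives a merit function whose gradient is locally Hölder continuous with exponent $\min\{p-1,4/p-1\}$ for $1<p<4$. On every nonpolyhedral symmetric cone this exponent is optimal, and the function is not differentiable when $p\ge4$. We then construct two other merit functions which reduce to $\psi_{\theta p}$ on operator commuting pairs and have globally Lipschitz gradients for all $p\ge2$. One has a closed form, and its Lipschitz constant is at most $2r$ times the scalar constant, where $r$ is the rank. The other is defined variationally and has exactly the scalar constant.

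*MSC:* 90C33, 17C20, 26B35

*Keywords:* Complementarity problem; Symmetric cone; Merit function; Lipschitz continuous gradient

## 1. Introduction

Complementarity problems over symmetric cones include the nonlinear, second-order cone and semidefinite complementarity problems. Let $V$ be a Euclidean Jordan algebra of rank $r$ with cone of squares $K$, and put
$$\mathcal S:=\{(x,y)\in K\times K:\langle x,y\rangle=0\}.$$
Given $F:V\to V$, the problem is to find $x$ with $(x,F(x))\in\mathcal S$. The merit function method replaces it by the unconstrained minimization of $\psi(x,F(x))$, and the analysis of such methods depends on the regularity of $\nabla\psi$.

**Definition 1.1.** A function $\psi:V\times V\to[0,\infty)$ is a *merit function* if its zero set is $\mathcal S$. It is an *extension* of $f:\mathbb R^2\to\mathbb R$ if
$$\psi\Big(\sum_i a_ic_i,\sum_i b_ic_i\Big)=\sum_i f(a_i,b_i)$$
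for every Jordan frame $\{c_i\}$ and all real $a_i,b_i$.

Generalizing the Fischer–Burmeister (FB) function and the families in [3,9], Hu, Huang and Chen [8] introduced, for $p>1$ and $\theta\in(0,1]$,
$$\phi_{\theta p}(a,b):=\big(\theta|a|^p+\theta|b|^p+(1-\theta)|a-b|^p\big)^{1/p}-a-b,\qquad \psi_{\theta p}:=\tfrac12\phi_{\theta p}^2 .$$
Their main result [8, Theorem 2.1] states that $\nabla\psi_{\theta p}$ is Lipschitz continuous on $\mathbb R^2$ when $p\ge2$. We denote its least Lipschitz constant by $L_{\theta p}$. They asked whether the family can be generalized to symmetric cones. The direct candidate is
$$\phi^V_{\theta p}(x,y):=\big(\theta|x|^p+\theta|y|^p+(1-\theta)|x-y|^p\big)^{1/p}-x-y,\qquad \psi^V_{\theta p}:=\tfrac12\|\phi^V_{\theta p}\|^2. \tag{1.1}$$

For $p=2$, Lipschitz continuity of $\nabla\psi^V_{\theta p}$ is known. The FB case $\theta=1$ was treated for symmetric matrices in [17], for second-order cones in [4], and for all symmetric cones in [10,14]. Pan and Chen [14] also covered the remaining values of $\theta$.

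For $p\ne2$, the closest work is that of Pan, Kum, Lim and Chen [15]. They proved continuous differentiability for second-order cones when $\theta=1$ and $1<p<4$, and left the case $p\ge4$ open. We know of no later answer.

*How smooth is (1.1) on a general symmetric cone? If its gradient is not Lipschitz continuous, is there another extension of $\psi_{\theta p}$ for which the theorem of [8] holds?*

We answer both questions for all $\theta\in(0,1]$.

- Firstly, $\nabla\psi^V_{\theta p}$ is locally Hölder continuous with exponent $\min\{p-1,4/p-1\}$ for $1<p<4$. If $K$ is nonpolyhedral, this exponent is optimal and differentiability fails for $p\ge4$ (Theorem 2.1). This extends and sharpens the smoothness result of [15] and settles the case left open there.
- Secondly, we give a closed-form merit function extending $\psi_{\theta p}$ which is continuously differentiable for every $p>1$. For $p\ge2$ its gradient is $2rL_{\theta p}$-Lipschitz (Theorem 3.1).
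- Thirdly, for $p\ge2$ we construct a merit function extending $\psi_{\theta p}$ whose gradient is $L_{\theta p}$-Lipschitz (Theorem 3.2). Thus the theorem of [8] holds on every symmetric cone with no loss in the constant.

Section 2 treats the function (1.1), Section 3 treats the two new merit functions, and Section 4 contains conclusions.

We write $e$ for the unit of $V$ and use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The relation $x\preceq y$ means $y-x\in K$. For $z=(x,y)$ we put $\|z\|^2=\|x\|^2+\|y\|^2$. If $x=\sum\lambda_ic_i$ is a spectral decomposition, then $g(x):=\sum g(\lambda_i)c_i$. Divided differences are written $g[s,t]$ and $g[s,t,u]$.

## 2. Properties of the direct extension

In this section we show that (1.1) is a merit function and determine its smoothness. We use the following standard facts [5,6].

- A Jordan frame $\{c_i\}$ is orthonormal and gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, with components $h_{ij}=h_{ji}$.
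- The quadratic representation $P(h)v=2h\circ(h\circ v)-h^2\circ v$ maps $K$ into $K$.
- If $x=\sum\lambda_ic_i$, then multiplication by $x$ and $P(x)$ act on $V_{ij}$ as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively.
- If $i\ne j$, $v\in V_{ij}$ and $\|v\|^2=2$, then $c_i,c_j,v$ span a subalgebra isometrically isomorphic to the real symmetric $2\times2$ matrices. Such a $v$ exists whenever $K$ is nonpolyhedral.
- We have $(x,y)\in\mathcal S$ if and only if $x=\sum a_ic_i$ and $y=\sum b_ic_i$ in a common frame, with $a_i,b_i\ge0$ and $a_ib_i=0$.

The next two lemmas collect Jordan algebra forms of classical matrix facts, including the Daleckii–Krein formulas and the Löwner–Heinz inequality; see [11,18]. We prove them in the form needed below.

**Lemma 2.1.** *Let $g$ be a $C^2$ function on an open interval $I$. Then $x\mapsto g(x)$ is $C^2$ on the set of $x=\sum\lambda_ic_i$ with all $\lambda_i\in I$, and*
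$$Dg(x)h=\sum_{i\le j}g[\lambda_i,\lambda_j]h_{ij},\qquad D^2g(x)[h,h]=2\sum_j\sum_{i\le k}g[\lambda_i,\lambda_j,\lambda_k]\,(P(h)c_j)_{ik}. \tag{2.1}$$
*Moreover,*
$$\|D^2g(x)[h,h]\|\le\max_{[\lambda_{\min},\lambda_{\max}]}|g''|\cdot\|h\|^2. \tag{2.2}$$
*The first formula in (2.1) also holds for $C^1$ functions.*

**Proof.** Let $u\in\operatorname{int}K$ and write $u-h=P(u^{1/2})(e-P(u^{-1/2})h)$. The identities $(P(a)b)^{-1}=P(a^{-1})b^{-1}$ and $P(P(a)h)=P(a)P(h)P(a)$ give
$$(u-h)^{-1}=u^{-1}+P(u^{-1})h+P(u^{-1})P(h)u^{-1}+O(\|h\|^3). \tag{2.3}$$
Taking $u=e-\tau x$ with $\tau$ small, we obtain (2.1) for $g(t)=(1-\tau t)^{-1}$. Comparing powers of $\tau$ gives (2.1) for all polynomials.

Since $P(h)c_j\in K$, we have $\sum_j\|P(h)c_j\|\le\sum_j\operatorname{tr}P(h)c_j=\|h\|^2$. Together with the orthogonality of the Peirce spaces, this gives (2.2) for polynomials. Similarly, $\|Dg(x)\|\le\max|g'|$. By these bounds, all assertions pass to the limit when $g$ and its derivatives are approximated by polynomials on compact subintervals. □

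**Lemma 2.2.** *Fix a Jordan frame $\{c_i\}$, and let $\rho(t):=t^\sigma$ with $0<\sigma\le1$.*

(i) *If $u\in K$, then $\|u_{ik}\|^2\le2\langle u,c_i\rangle\langle u,c_k\rangle$.*

(ii) *For all $h\in V$, $\|(P(h)c_j)_{ik}\|\le\sqrt2\,\|h_{ij}\|\,\|h_{jk}\|$.*

(iii) *The map $u\mapsto u^\sigma$ is monotone and concave on $K$ with respect to $\preceq$.*

(iv) *If $t_1\ge t_2\ge t_3>0$, then $0<\rho[t_1,t_2]\le t_1^{\sigma-1}$ and $|\rho[t_1,t_2,t_3]|\le2t_1^{-1}t_2^{\sigma-1}$.*

**Proof.** (i) We may assume that $i\ne k$ and $u_{ik}\neq0$. Put $v:=\sqrt2u_{ik}/\|u_{ik}\|$. For every real $s$, the element $s^2c_i-sv+c_k$ lies in $K$, so its inner product with $u$ is nonnegative. The discriminant of this quadratic in $s$ gives (i).

(ii) We have
$$\langle P(h)c_j,c_i\rangle=2\langle h\circ c_j,h\circ c_i\rangle-\langle h^2,c_i\circ c_j\rangle.$$
This equals $\frac12\|h_{ij}\|^2$ if $i\ne j$, and $\|h_{jj}\|^2$ if $i=j$. Apply (i) to $P(h)c_j$.

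(iii) By (2.3) and $P(h)K\subseteq K$, the map $u\mapsto e-\tau(u+\tau e)^{-1}$ is monotone and concave on $K$ for each $\tau>0$. For $\sigma<1$, now use
$$t^\sigma=\frac{\sin\sigma\pi}{\pi}\int_0^\infty\frac{t}{t+\tau}\,\tau^{\sigma-1}d\tau .$$

(iv) The first bound follows from $t_2^\sigma\ge t_2t_1^{\sigma-1}$. If $t_1\ge2t_3$, then
$$|\rho[t_1,t_2,t_3]|\le\frac{\rho[t_2,t_3]}{t_1-t_3}\le2t_1^{-1}t_2^{\sigma-1}.$$
Otherwise, $|\rho[t_1,t_2,t_3]|\le\frac12|\rho''(t_3)|\le\frac18t_3^{\sigma-2}\le\frac12t_1^{-1}t_2^{\sigma-1}$. □

**Proposition 2.1.** *For all $p>1$ and $\theta\in(0,1]$, $\psi^V_{\theta p}$ is a merit function and an extension of $\psi_{\theta p}$.*

**Proof.** The extension property is immediate, and it shows that $\psi^V_{\theta p}=0$ on $\mathcal S$. Conversely, suppose that $\phi^V_{\theta p}(x,y)=0$, and put $u:=x+y$. Lemma 2.2(iii) gives
$$u\succeq\big(\theta|x|^p+(1-\theta)|x-y|^p\big)^{1/p}\succeq\theta|x|+(1-\theta)|x-y|\succeq x-(1-\theta)y.$$
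Hence $y\in K$, and by symmetry $x\in K$.

For a primitive idempotent $c$ and $q\ge1$, Jensen's inequality gives $\langle u,c\rangle^q\le\langle u^q,c\rangle$. Apply this in a frame of $x-y$ and use $|\langle x-y,c\rangle|\le\langle u,c\rangle$. We get $\operatorname{tr}|x-y|^p\le\operatorname{tr}u^p$. Since $u^p=\theta x^p+\theta y^p+(1-\theta)|x-y|^p$, it follows that $\operatorname{tr}u^p\le\operatorname{tr}x^p+\operatorname{tr}y^p$, that is,
$$\langle x,u^{p-1}-x^{p-1}\rangle+\langle y,u^{p-1}-y^{p-1}\rangle\le0.$$
By symmetry, it suffices to show that the first term is nonnegative and vanishes only if $\langle x,y\rangle=0$. (This amounts to the equality case of McCarthy's trace inequality [12].)

If $p\ge2$ and $x=\sum\lambda_ic_i$, Jensen's inequality gives
$$\langle x,u^{p-1}\rangle\ge\sum_i\lambda_i(\lambda_i+\langle y,c_i\rangle)^{p-1},$$
which proves the claim.

If $p<2$, then $v:=u^{p-1}-x^{p-1}\in K$, so $\langle x,v\rangle\ge0$. If equality holds, then $(x,v)\in\mathcal S$. Computing in a common frame gives $u=x+v^{1/(p-1)}$, and hence $\langle x,y\rangle=0$. □

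We shall obtain smoothness from approximation, by the classical dyadic argument of Bernstein.

**Lemma 2.3.** *Let $1<\beta\le2$, and let $f$ be positively homogeneous of degree two on a Euclidean space. Suppose that for each $\varepsilon\in(0,1]$ there is a $C^2$ function $f_\varepsilon$ such that*
$$|f(z)-f_\varepsilon(z)|\le M\varepsilon^\beta,\qquad\|\nabla^2f_\varepsilon(z)\|\le M\varepsilon^{\beta-2}\qquad(\|z\|\le2).$$
*Then $f$ is continuously differentiable, and for a constant $C$ depending only on $M$ and $\beta$,*
$$\|\nabla f(z)-\nabla f(z')\|\le C(\|z\|+\|z'\|)^{2-\beta}\|z-z'\|^{\beta-1}\quad\text{for all }z,z'. \tag{2.4}$$

**Proof.** For $k\ge0$ put $\delta_k:=f_{2^{-k-1}}-f_{2^{-k}}$. On the ball of radius 2 we have $|\delta_k|\le2M2^{-k\beta}$ and $\|\nabla^2\delta_k\|\le3M2^{k(2-\beta)}$. Taylor's formula with step $2^{-k}$ gives $\|\nabla\delta_k\|\le6M2^{-k(\beta-1)}$ on the unit ball.

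Thus $\nabla f_{2^{-k}}$ converges uniformly there. By homogeneity, $f$ is $C^1$ everywhere, and on the unit ball
$$\|\nabla f-\nabla f_{2^{-k}}\|\le C2^{-k(\beta-1)}.$$

In proving (2.4), we may assume that $\|z\|+\|z'\|=1$ and $z\ne z'$. Choose $k$ with $2^{-k-1}<\|z-z'\|\le2^{-k}$. Then
$$\|\nabla f(z)-\nabla f(z')\|\le2C2^{-k(\beta-1)}+M2^{k(2-\beta)}2^{-k},$$
which gives (2.4). □

**Theorem 2.1.** *Let $p>1$, $\theta\in(0,1]$ and $\beta:=\min\{p,4/p\}$. There is a constant $C$, depending only on $r,p,\theta$, for which the following statements hold.*

(i) *If $1<p<4$, then $f=\psi^V_{\theta p}$ is continuously differentiable and satisfies (2.4).*

(ii) *If $p\ge4$, then for all $z,z'$,*
$$|\psi^V_{\theta p}(z)-\psi^V_{\theta p}(z')|\le C(\|z\|+\|z'\|)^{2-\beta}\|z-z'\|^{\beta}.$$

(iii) *Suppose that $K$ is nonpolyhedral. Then the local Hölder exponents $\beta-1$ in (i) and $\beta$ in (ii) cannot be increased. For $p\ge4$, $\psi^V_{\theta p}$ fails to be differentiable at some point. In particular, $\psi^V_{\theta p}$ has a locally Lipschitz gradient if and only if $p=2$.*

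**Proof.** Set
$$\sigma:=1/p,\qquad\gamma:=\min\{p,2\},\qquad\kappa:=1-1/\gamma\in(0,\tfrac12],\qquad\rho(t):=t^\sigma.$$
For $z=(x,y)$, put $a_1:=\theta^\sigma x$, $a_2:=\theta^\sigma y$ and $a_3:=(1-\theta)^\sigma(x-y)$. For $\varepsilon\in(0,1]$, define
$$g_\varepsilon(t):=\begin{cases}(t^2+\varepsilon^2)^{p/2},&p<2,\\ |t|^p+\varepsilon^2,&p\ge2,\end{cases}$$
and
$$W_0:=\sum_{\nu=1}^3|a_\nu|^p,\qquad W_\varepsilon:=\sum_{\nu=1}^3g_\varepsilon(a_\nu),\qquad f_\varepsilon(z):=\tfrac12\|W_\varepsilon^\sigma-x-y\|^2.$$

In Steps 1–4 we assume $\|z\|\le3$, and $C$ denotes constants depending only on $r,p,\theta$. The eigenvalues of each $a_\nu$ then lie in $[-5,5]$. On this interval,
$$\max\{|t|^p,\varepsilon^\gamma\}\le g_\varepsilon(t)\le|t|^p+\varepsilon^\gamma,\qquad|g_\varepsilon'|\le Cg_\varepsilon^\kappa,\qquad|g_\varepsilon''|\le C\varepsilon^{\gamma-2}. \tag{2.5}$$
By Lemma 2.1, $f_\varepsilon$ is a $C^2$ function.

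*Step 1. The Peirce components of the residual.* Let $w=\sum w_ic_i\in\operatorname{int}K$ satisfy $w\succeq W_0$. Put
$$\varphi:=w^\sigma-x-y,\qquad m_{ik}:=\max\{w_i,w_k\}.$$
Since $\theta|x|^p\preceq w$, Lemma 2.2(iii) gives $\pm x\preceq\theta^{-\sigma}w^\sigma$. The same holds for $y$. Hence
$$0\preceq2\theta^{-\sigma}w^\sigma-x-y\preceq4\theta^{-\sigma}w^\sigma.$$
Applying Lemma 2.2(i) to the middle term, we obtain
$$\|\varphi_{ik}\|\le C(w_iw_k)^{\sigma/2}. \tag{2.6}$$
By (2.1) and Lemma 2.2(iv), it follows that for all $h\in V$,
$$|\langle D\rho(w)h,\varphi\rangle|\le C\sum_{i\le k}m_{ik}^{2\sigma-1}\|h_{ik}\|. \tag{2.7}$$

*Step 2. The approximation error.* Let $E:=W_\varepsilon-W_0$, so that $0\preceq E\preceq3\varepsilon^\gamma e$. For $\tau\in(0,1]$, the element $w(\tau):=W_0+\tau E$ satisfies $w(\tau)\succeq W_0$ and $\tau\varepsilon^\gamma e\preceq w(\tau)\preceq Ce$.

By (2.7), the derivative of $\frac12\|w(\tau)^\sigma-x-y\|^2$ with respect to $\tau$ is bounded in absolute value by $C\varepsilon^p$ if $p\le2$. If $p>2$, it is bounded by $C\varepsilon^2(\tau\varepsilon^2)^{2\sigma-1}$, which is integrable at $\tau=0$. Integration gives
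$$|f_\varepsilon(z)-\psi^V_{\theta p}(z)|\le C\varepsilon^\beta. \tag{2.8}$$

*Step 3. The derivatives of $W_\varepsilon$.* From now on $w:=W_\varepsilon(z)=\sum w_ic_i$, so that $\varepsilon^\gamma\le w_i\le C$. Dots denote derivatives in a fixed unit direction of $V\times V$.

The function $g_\varepsilon$ is even and increases with $|t|$. Hence (2.5) and the mean value theorem give
$$|g_\varepsilon[s,t]|^2\le C\big(g_\varepsilon(s)^{2\kappa}+g_\varepsilon(t)^{2\kappa}\big).$$
Apply (2.1) in a frame of $a_\nu$. For every $v\in V$, we get
$$\|Dg_\varepsilon(a_\nu)v\|^2\le C\langle v,g_\varepsilon(a_\nu)^{2\kappa}\circ v\rangle=C\langle g_\varepsilon(a_\nu)^{2\kappa},v^2\rangle\le C\langle w^{2\kappa},v^2\rangle .$$
The last inequality uses $g_\varepsilon(a_\nu)\preceq w$, $2\kappa\le1$ and Lemma 2.2(iii).

If $v$ lies in the Peirce space $V_{ij}$ of $w$, the right-hand side is at most $Cm_{ij}^{2\kappa}\|v\|^2$. Now $\dot w=\sum_\nu Dg_\varepsilon(a_\nu)\dot a_\nu$, each $Dg_\varepsilon(a_\nu)$ is self-adjoint, and $\|\dot a_\nu\|\le\sqrt2$. This gives the first of the estimates
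$$\|\dot w_{ij}\|\le Cm_{ij}^\kappa,\qquad\|\ddot w\|\le C\varepsilon^{\gamma-2}. \tag{2.9}$$
The second follows from (2.2) and (2.5).

*Step 4. The Hessian of $f_\varepsilon$.* Put $\omega:=2\sigma+2\kappa-2$. Then $\omega=0$ for $p\le2$, and $\omega=2/p-1$ for $p\ge2$. In both cases $\omega\le0$ and $w_i^\omega\le\varepsilon^{\beta-2}$. The chain rule gives
$$\ddot f_\varepsilon=\|D\rho(w)\dot w-\dot x-\dot y\|^2+\langle D\rho(w)\ddot w,\varphi\rangle+\langle D^2\rho(w)[\dot w,\dot w],\varphi\rangle .$$

By (2.9) and Lemma 2.2(iv), $\|(D\rho(w)\dot w)_{ij}\|\le Cm_{ij}^{\omega/2}$. So the first term is at most $C\varepsilon^{\beta-2}$.

By (2.7) and (2.9), the absolute value of the second term is at most $C\varepsilon^{\gamma-2}\max_iw_i^{2\sigma-1}$. This is at most $C\varepsilon^{p-2}$ for $p\le2$, and at most $C\varepsilon^{4/p-2}$ for $p\ge2$.

By (2.1), Lemma 2.2(ii), (2.6) and (2.9), the absolute value of the third term is at most $C\sum_{i,j,k}T_{ijk}$, where
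$$T_{ijk}:=|\rho[w_i,w_j,w_k]|\;m_{ij}^\kappa\,m_{jk}^\kappa\,(w_iw_k)^{\sigma/2}.$$
Arrange $w_i,w_j,w_k$ as $t_1\ge t_2\ge t_3$, and apply Lemma 2.2(iv).

- If $w_j=t_1$, then $\{w_i,w_k\}=\{t_2,t_3\}$. Since $2\kappa\le1$,
$$T_{ijk}\le2t_1^{2\kappa-1}t_2^{2\sigma-1}\le2t_2^\omega.$$
- Otherwise we may assume that $w_i=t_1$. Then $m_{ij}=t_1$, $m_{jk}=t_2$ and $w_k\le t_2$. Since $\kappa+\sigma/2\le1$,
$$T_{ijk}\le2t_1^{\kappa+\sigma/2-1}t_2^{\kappa+3\sigma/2-1}\le2t_2^\omega.$$

Combining the three estimates, we obtain
$$\|\nabla^2f_\varepsilon(z)\|\le C\varepsilon^{\beta-2}. \tag{2.10}$$

*Step 5. Proof of (i) and (ii).* If $1<p<4$, then $1<\beta\le2$. So (i) follows from (2.8), (2.10) and Lemma 2.3.

If $p\ge4$, then $2\sigma-\frac12\le0$. For $\|z\|\le3$, (2.7) and (2.9) give
$$|\dot f_\varepsilon|\le C+C\max_iw_i^{2\sigma-1/2}\le C\varepsilon^{\beta-1}.$$
For $\|z\|+\|z'\|=1$, we therefore have
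$$|\psi^V_{\theta p}(z)-\psi^V_{\theta p}(z')|\le C\varepsilon^\beta+C\varepsilon^{\beta-1}\|z-z'\|.$$
Taking $\varepsilon=\|z-z'\|$ and using homogeneity gives (ii).

*Step 6. Proof of (iii).* If $\nabla\psi^V_{\theta p}$ is locally Hölder continuous with exponent $\alpha\in(0,1]$, then the restriction $\chi$ of $\psi^V_{\theta p}$ to any smooth curve satisfies
$$\chi(t)+\chi(-t)-2\chi(0)=O(|t|^{1+\alpha}).$$

Let $1<p<2$. Along the line $(tc,-c)$, with $c$ a primitive idempotent, we have
$$\chi(t)=\psi_{\theta p}(t,-1)=2-2\theta t+\tfrac{2\theta}{p}|t|^p+O(t^2). \tag{2.11}$$
Hence $\alpha\le p-1$.

Let $p>2$. In a subalgebra of symmetric $2\times2$ matrices, consider the idempotents
$$x(t):=\begin{pmatrix}\cos^2t&\cos t\sin t\\ \cos t\sin t&\sin^2t\end{pmatrix},\qquad y(t):=x(-t).$$
Then $|x|^p+|y|^p=x+y=\operatorname{diag}(2\cos^2t,2\sin^2t)$ and $|x-y|=|\sin2t|\,I$. Since $p>2$,
$$\phi^V_{\theta p}(x(t),y(t))=\operatorname{diag}\Big((2\theta)^{1/p}-2+O(t^2),\ (2\theta)^{1/p}|t|^{2/p}(1+o(1))\Big).$$
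Consequently,
$$\chi(t)=\chi(0)+\tfrac12(2\theta)^{2/p}|t|^{4/p}(1+o(1)).$$
For $2<p<4$, this forces $\alpha\le4/p-1$. For $p\ge4$, the function $\chi$ is not differentiable at $0$ and has no Hölder exponent larger than $4/p$ there.

Finally, for $p=2$ the exponent $\beta-1=1$ cannot be increased, because the gradient is not constant. □

**Remark 2.1.** Second-order cones of dimension at least three and semidefinite cones of order at least two are nonpolyhedral. For these cones, the range $1<p<4$ of smoothness is therefore exact. The calculation (2.11) is valid in every algebra and for every extension of $\psi_{\theta p}$. So no extension can have a locally Lipschitz gradient when $p<2$.

## 3. Properties of two new merit functions

By Theorem 2.1, a different extension is needed to carry the theorem of [8] to nonpolyhedral cones when $p>2$. In this section we give two, and then discuss their semismoothness.

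For $f:\mathbb R^2\to\mathbb R$ and spectral decompositions $x=\sum\lambda_ic_i$, $y=\sum\mu_jd_j$, define
$$\widehat f(x,y):=\sum_{i,j}f(\lambda_i,\mu_j)\langle c_i,d_j\rangle. \tag{3.1}$$
Grouping equal eigenvalues shows that (3.1) does not depend on the choice of frames. The matrix $(\langle c_i,d_j\rangle)$ is doubly stochastic. Sums of this type come from Petz's quasi-entropies [16] and the distributions of Nussbaum and Szkoła [13].

**Lemma 3.1.** *If $f$ is $C^2$, then so is $\widehat f$. If $\|\nabla^2f\|\le M$ on a rectangle containing all the points $(\lambda_i,\mu_j)$, then $\|\nabla^2\widehat f(x,y)\|\le2rM$.*

**Proof.** For $f(a,b)=a^mb^n$, we have $\widehat f(x,y)=\langle x^m,y^n\rangle$. By linearity and (2.1), for a polynomial $f$ the second derivative of $\widehat f$ in the direction $(h,\tilde h)$ equals
$$\sum_j\big\langle D^2f(\cdot,\mu_j)(x)[h,h],d_j\big\rangle+\sum_i\big\langle c_i,D^2f(\lambda_i,\cdot)(y)[\tilde h,\tilde h]\big\rangle+2\sum_{i\le k}\sum_{j\le l}f[\lambda_i,\lambda_k;\mu_j,\mu_l]\,\langle h_{ik},\tilde h_{jl}\rangle .$$
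Here $h$ is decomposed in the frame of $x$, and $\tilde h$ in the frame of $y$. The mixed divided difference is an average of $\partial_a\partial_bf$, so its absolute value is at most $M$.

By (2.2), the first two sums are bounded by $rM\|h\|^2$ and $rM\|\tilde h\|^2$. Decomposing each $h_{ik}$ in the Peirce spaces of $y$ and applying the Cauchy–Schwarz inequality, we get
$$\sum_{i\le k}\sum_{j\le l}|\langle h_{ik},\tilde h_{jl}\rangle|\le\sum_{i\le k}\|h_{ik}\|\,\|\tilde h\|\le r\|h\|\,\|\tilde h\|.$$
The total is therefore bounded by $rM(\|h\|+\|\tilde h\|)^2\le2rM\|(h,\tilde h)\|^2$.

For general $f$, approximate by polynomials in the $C^2$ norm on compact sets. The bound just proved, together with
$$|\widehat f(x,y)|\le r\max_{i,j}|f(\lambda_i,\mu_j)|, \tag{3.2}$$
allows passage to the limit. □

**Theorem 3.1.** *Let $p>1$ and $\theta\in(0,1]$. Then $\widehat\psi_{\theta p}$ is a continuously differentiable merit function and an extension of $\psi_{\theta p}$. Moreover:*

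(i) *If $p\ge2$, then $\nabla\widehat\psi_{\theta p}$ is globally Lipschitz continuous with constant $2rL_{\theta p}$. Here $r$ may be replaced by the largest rank of a simple ideal of $V$.*

(ii) *If $1<p<2$, then $\widehat\psi_{\theta p}$ satisfies (2.4) with $\beta=p$. No extension of $\psi_{\theta p}$ has a gradient with local Hölder exponent larger than $p-1$.*

**Proof.** In a common frame $\langle c_i,d_j\rangle=\delta_{ij}$. So $\widehat\psi_{\theta p}$ is an extension, and it vanishes on $\mathcal S$.

All terms of $\widehat\psi_{\theta p}$ are nonnegative. If $\widehat\psi_{\theta p}(x,y)=0$, then $\lambda_i,\mu_j\ge0$ and $\lambda_i\mu_j=0$ whenever $\langle c_i,d_j\rangle>0$. Every row and column of the matrix $(\langle c_i,d_j\rangle)$ has a positive entry, so $x,y\in K$. Also $\langle x,y\rangle=\sum\lambda_i\mu_j\langle c_i,d_j\rangle=0$. Thus $\widehat\psi_{\theta p}$ is a merit function.

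(i) Mollification gives $C^2$ functions $f_n\to\psi_{\theta p}$, locally uniformly, with $\|\nabla^2f_n\|\le L_{\theta p}$. By Lemma 3.1, each $\nabla\widehat f_n$ is $2rL_{\theta p}$-Lipschitz. By (3.2), $\widehat f_n\to\widehat\psi_{\theta p}$ locally uniformly. The Arzelà–Ascoli theorem now shows that $\widehat\psi_{\theta p}$ is $C^1$ with the stated constant. The last assertion holds because (3.1) splits as a sum over the simple ideals of $V$.

(ii) Take the functions $f_\varepsilon$ from the proof of Theorem 2.1 for the algebra $\mathbb R$. They satisfy (2.8) and (2.10) on $[-2,2]^2$. By (3.2) and Lemma 3.1, the functions $\widehat f_\varepsilon$ satisfy the hypotheses of Lemma 2.3 for $\widehat\psi_{\theta p}$, with $\beta=p$. Optimality follows from (2.11). □

**Remark 3.1.** For any product of second-order cones and $p\ge2$, Theorem 3.1 gives the constant $4L_{\theta p}$. The value and the gradient of $\widehat\psi_{\theta p}$ are obtained from the spectral decompositions of $x$ and $y$. Indeed, (2.1) gives
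$$\nabla_x\widehat\psi_{\theta p}(x,y)=\sum_j\sum_{i\le k}\psi_{\theta p}(\cdot,\mu_j)[\lambda_i,\lambda_k]\,(d_j)_{ik},$$
where $d_j$ is decomposed in the frame of $x$. The formula for $\nabla_y\widehat\psi_{\theta p}$ is symmetric.

We next remove the factor $2r$. We use Wells's extension theorem [19] in the explicit form due to Azagra, Le Gruyer and Mudarra. Below, $\operatorname{conv}$ denotes the convex envelope.

**Lemma 3.2** ([1, Proposition 3.2 and Theorem 3.4]). *Let $E$ be a nonempty subset of a Hilbert space $X$, let $L>0$, and let $f:E\to\mathbb R$ and $G:E\to X$. Suppose that for all $u,v\in E$,*
$$f(v)\le f(u)+\tfrac12\langle G(u)+G(v),v-u\rangle+\tfrac L4\|u-v\|^2-\tfrac1{4L}\|G(u)-G(v)\|^2. \tag{3.3}$$
*Define*
$$q(v):=\inf_{u\in E}\Big\{f(u)+\langle G(u),v-u\rangle+\tfrac L2\|v-u\|^2\Big\},\qquad f^*:=\operatorname{conv}\big(q+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2 .$$
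*Then $f^*$ has an $L$-Lipschitz gradient on $X$, and $(f^*,\nabla f^*)=(f,G)$ on $E$. Conversely, every function on $X$ with an $L$-Lipschitz gradient $G$ satisfies (3.3).*

**Theorem 3.2.** *Let $p\ge2$ and $\theta\in(0,1]$. On every Euclidean Jordan algebra there is a merit function $\psi^*_{\theta p}$, extending $\psi_{\theta p}$, such that for all $z,z'\in V\times V$,*
$$\|\nabla\psi^*_{\theta p}(z)-\nabla\psi^*_{\theta p}(z')\|\le L_{\theta p}\|z-z'\| \tag{3.4}$$
*and*
$$\tfrac1{13}\operatorname{dist}(z,\mathcal S)^2\le\psi^*_{\theta p}(z)\le\tfrac12L_{\theta p}\operatorname{dist}(z,\mathcal S)^2. \tag{3.5}$$
*No extension of $\psi_{\theta p}$ satisfies (3.4) with a smaller constant.*

**Proof.** Write $\psi:=\psi_{\theta p}$, $L:=L_{\theta p}$ and $d(z):=\operatorname{dist}(z,\mathcal S)$. For $u_i=(a_i,b_i)\in\mathbb R^2$ and a frame $\{c_i\}$, write $\sum u_ic_i$ for the pair $(\sum a_ic_i,\sum b_ic_i)$. Let $E$ be the set of all such pairs. On $E$, put
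$$f(u):=\sum_i\psi(u_i),\qquad G(u):=\sum_i\nabla\psi(u_i)\,c_i.$$

*Step 1. The extension.* We use the doubly stochastic averaging of Hoffman and Wielandt [7]. For two frames $\{c_i\}$, $\{d_j\}$ and any vectors $u_i,u_i',v_j,v_j'\in\mathbb R^2$,
$$\Big\langle\sum_i u_ic_i-\sum_j v_jd_j,\ \sum_i u_i'c_i-\sum_j v_j'd_j\Big\rangle=\sum_{i,j}\langle c_i,d_j\rangle\,(u_i-v_j)^{\mathrm T}(u_i'-v_j'). \tag{3.6}$$

By Lemma 3.2, $(\psi,\nabla\psi)$ satisfies (3.3) at each pair of points $u_i,v_j$. Multiply these inequalities by $\langle c_i,d_j\rangle\ge0$ and add them. By (3.6), the result is exactly (3.3) for $(f,G)$ at $u=\sum u_ic_i$ and $v=\sum v_jd_j$.

Applying this in both orders to two representations of the same point shows that $f$ and $G$ are well defined. Lemma 3.2 now provides an extension $\psi^*_{\theta p}:=f^*$ satisfying (3.4). The constant is optimal because every extension restricts to $\psi$ under the isometry $(a,b)\mapsto(ac_1,bc_1)$.

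*Step 2. A scalar estimate.* By symmetry, let $a\ge b$.

If $b<0$, the concavity of $t^{1/p}$ gives
$$\phi_{\theta p}(a,b)\ge\theta|a|+(1-\theta)|a-b|-a-b\ge|b|.$$
If $b\ge0$, then $|a-b|^p\le a^p+b^p$ and $p\ge2$ give
$$\phi_{\theta p}(a,b)\le\sqrt{a^2+b^2}-a-b\le-(2-\sqrt2)b.$$
The squared distance from $(a,b)$ to the complementary pair $(\max\{a,0\},0)$ is at most $2b^2$. Since $(2-\sqrt2)^2/4>1/12$, summing over a frame gives
$$f(u)\ge\tfrac1{12}d(u)^2\qquad(u\in E). \tag{3.7}$$
Also, $2=\psi(0,-1)\le L/2$, so $L\ge4$.

*Step 3. Proof of (3.5).* For $u\in E$, the point $u':=u-G(u)/L$ lies in $E$. The descent inequality for $\psi$, applied to each $u_i$, gives $f(u')\le f(u)-\|G(u)\|^2/(2L)$. Completing the square and using (3.7), we find
$$f(u)+\langle G(u),v-u\rangle+\tfrac L2\|v-u\|^2\ge\tfrac1{12}d(u')^2+\tfrac L2\|v-u'\|^2.$$

Fix $z$. From $d(z)\le d(u')+\|v-u'\|+\|z-v\|$ and the Cauchy–Schwarz inequality,
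$$d(z)^2\le\Big(12+\frac4L\Big)\Big(\tfrac1{12}d(u')^2+\tfrac L2\|v-u'\|^2+\tfrac L2\|z-v\|^2\Big).$$
Taking the infimum over $u\in E$ and using $L\ge4$, we obtain for all $v$
$$q(v)+\tfrac L2\|v\|^2\ge\tfrac1{13}d(z)^2+L\langle z,v\rangle-\tfrac L2\|z\|^2.$$
The right-hand side is affine in $v$, so it also minorizes the convex envelope of the left-hand side. Setting $v=z$ gives the lower bound in (3.5).

On $\mathcal S\subseteq E$, both $\psi^*_{\theta p}$ and its gradient vanish. Hence the upper bound follows from (3.4) and Taylor's formula. Finally, (3.5) shows that $\psi^*_{\theta p}$ is a merit function. □

**Proposition 3.1.** *Let $p\ge2$ and $\theta\in(0,1]$. Let $\psi$ be either $\widehat\psi_{\theta p}$ or $\psi^*_{\theta p}$, and put $\Psi(x):=\psi(x,F(x))$.*

(i) *The gradient $\nabla\psi$ is semismooth, so $\psi$ is an $SC^1$ function.*

(ii) *If $F$ has a locally Lipschitz (respectively, semismooth) derivative, then $\nabla\Psi$ is locally Lipschitz (respectively, semismooth). If $F$ is affine, then $\nabla\Psi$ is globally Lipschitz.*

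**Proof.** (i) The function $\psi_{\theta p}$ is definable in the real exponential field, which is o-minimal [20]. The Jordan frames form a semialgebraic set. Definability is preserved under infima, differentiation and, by Carathéodory's theorem, convex envelopes. Thus $\nabla\psi$ is definable. Every locally Lipschitz map definable in an o-minimal structure is semismooth [2, Theorem 1].

(ii) We have
$$\nabla\Psi(x)=\nabla_x\psi(x,F(x))+DF(x)^*\nabla_y\psi(x,F(x)).$$
Local Lipschitz continuity and semismoothness are preserved under sums, products and compositions. In the affine case, $DF$ is constant. □

## 4. Conclusions

We have determined the exact Hölder smoothness of the direct extension of $\psi_{\theta p}$ on every nonpolyhedral symmetric cone. It is continuously differentiable precisely when $1<p<4$, and it has a Lipschitz gradient only when $p=2$. For all $p\ge2$, the Lipschitz property is recovered on every symmetric cone by the closed-form function $\widehat\psi_{\theta p}$ and, with the optimal constant, by $\psi^*_{\theta p}$.

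Two questions remain. The derivative free algorithm of [8] also uses the sign condition $\langle\nabla_x\psi,\nabla_y\psi\rangle\ge0$. We do not claim this condition for the extensions studied here, so we make no assertion that their stationary points solve the complementarity problem. Also, $\psi^*_{\theta p}$ is defined by a nonconvex infimum, and we do not know whether its constant can be attained by an extension that is as easy to evaluate as $\widehat\psi_{\theta p}$.
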